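\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Analysis of the Kautz--Singleton Construction for Probabilistic Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive group testing with $N$ items, of which a uniformly random set of $d$ are defective. Tran and Scarlett recently proved that the explicit Kautz--Singleton construction succeeds under COMP and DD decoding with $(1/\ln2+\varepsilon)d\log N$ tests, when $d=\Omega(\log^2N)$ and $N$ is a power of the field size $q$. Their proof rests on a concentration bound for the number of roots of random polynomials. We give a short proof that uses only polynomial interpolation and an induction on the number of defectives. It shows that, with block length $n$ and $d\le q$, both decoders fail with probability at most $N(1-(1-1/q)^d)^n$, which is exactly the union bound for a fully random code. The same argument relaxes the condition on $d$ to $d\ge\log N$, and extends to every population size with $d=o(N)$.
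\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's work on pooled blood screening \cite{dorfman}. The task is to locate $d$ defective items among $N$, using tests that each report whether a chosen pool contains a defective; see \cite{survey} for an overview. We treat the \emph{nonadaptive} problem, where the pools are fixed in advance.

In the \emph{combinatorial} setting, every defective set must be recovered. Kautz and Singleton \cite{ks} achieved this with $O(d^2\log_d^2N)$ tests using Reed--Solomon codes. In the \emph{probabilistic} setting, the defective set is random and a vanishing error probability is tolerated. Random designs then need only $O(d\log N)$ tests. Under the COMP decoder, the leading constant is $e\ln2$ for Bernoulli designs \cite{abj} and $1/\ln2$ for near-constant column weight designs \cite{jas}.

Among explicit designs, those of Mazumdar \cite{mazumdar} use $O(d\log^2N/\log d)$ tests. Inan \emph{et al.} \cite{inan} showed that the Kautz--Singleton construction needs only $(4+o(1))d\log N$ tests when $d=\Omega(\log^2N)$. Tran and Scarlett \cite{ts} lowered the constant to $1/\ln2$, for both COMP and DD. Earlier, Bassalygo and Rykov \cite{br} had bounded the failure probability of MDS codes asymptotically. We rely on \cite[Sec.~3]{dvps} for an account of that line of work, where the constant $1/\ln2$ is recorded for full-length codes with $d=\Theta(\log N)$.

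Here we give a short, self-contained proof of the theorem of \cite{ts}. As in \cite{inan,ts}, we bound the probability that the defectives cover all tests of a fixed item. Those works do so by controlling the total number of roots of $d$ random polynomials. We instead add the defectives one at a time, and check that a product bound on the covering probability survives each step. No concentration inequality is needed. The argument also reaches values $d=o(\log^2N)$, as asked in \cite{inan}, and $d=\Theta(N^\theta)$ for every $\theta\in(0,1)$, as asked in \cite{ts}.

\section{Problem Setup and KS Construction}

We write $\log$ for the binary logarithm, take limits as $N\to\infty$, and use the convention $0^0=1$.

The defective set $S$ is uniform among the $d$-subsets of the $N$ items. There are $T$ tests, and a test is positive exactly when it contains a member of $S$. Call an item a \emph{survivor} if it lies in no negative test. The two decoders are as follows:
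\begin{itemize}
\item \emph{COMP} outputs all survivors.
\item \emph{DD} outputs each survivor that is the only survivor in some positive test.
\end{itemize}
The error probability $P_e$ is the probability that the output differs from $S$.

\subsection{Kautz--Singleton Construction}

Fix a prime power $q$, integers $2\le k\le n\le q$, and a set $\Psi\subseteq\mathbb F_q$ of $n$ evaluation points. The items are the $N=q^k$ polynomials over $\mathbb F_q$ of degree less than $k$. For each $(a,y)\in\Psi\times\mathbb F_q$ there is one test, containing the items $f$ with $f(a)=y$. Thus $T=nq$.

\begin{definition}[Admissible parameters \cite{ts}]
A sequence $(q,d,k,N)$ with $N=q^k$ and $k\ge2$ is \emph{admissible} if $q\to\infty$ through prime powers and $q/d$ has a limit $c\in(0,\infty)$.
\end{definition}

\subsection{Existing Bound for the Kautz--Singleton Construction}

The result to be reproved is the following.

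\begin{theorem}[{\cite[Thms.~3 and 4]{ts}}]\label{thm:ts}
Given $\varepsilon>0$, there exists $c>0$ with the following property. On each admissible sequence with $q/d\to c$ and $d=\Omega(\log^2N)$, some choice of $n$ gives $T\le(1/\ln2+\varepsilon)d\log N$ and $P_e\to0$, under both COMP and DD.
\end{theorem}

\section{A Direct Bound for the KS Construction}

\subsection{Warm-up: A Random Code}

Suppose for a moment that the symbols $f(a)$ were independent and uniform. Then $d$ other items would cover all $n$ tests of a given item with probability exactly $(1-(1-1/q)^d)^n$, which is about $2^{-n}$ when $q\approx d/\ln2$. Reed--Solomon symbols are only $k$-wise independent, and the defectives are drawn without replacement. We will see that this expression nevertheless remains an upper bound.

\subsection{Adding One Defective at a Time}

Fix an item $f$, and draw $G_1,\ldots,G_d$ uniformly without replacement from the other $N-1$ items. For $0\le m\le d$, let
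\begin{equation}
C_m:=\{a\in\Psi: G_j(a)=f(a)\text{ for some }j\le m\}
\end{equation}
be the set of points covered by the first $m$ draws. All we need to know about the code is a bound of the form
\begin{equation}\label{eq:agree}
\Pr(G_{m+1}=f\text{ on }D\mid G_1,\ldots,G_m)\le p^{|D|}
\end{equation}
for all $0\le m<d$ and all $D\subseteq\Psi$.

\begin{lemma}[Agreement probability]\label{lem:agree}
If $d\le q$, then \eqref{eq:agree} holds with $p=1/q$.
\end{lemma}
\begin{proof}[Proof sketch]
Interpolation counts the polynomials that agree with $f$ on $D$. Removing $f$ from this count compensates for the earlier draws. See Appendix~\ref{app:lemmas}.
\end{proof}

\begin{lemma}[Covering probability]\label{lem:cover}
Suppose that \eqref{eq:agree} holds with $p\in(0,1)$, and let $r_m:=1-(1-p)^m$. Then, for all $0\le m\le d$ and all $B\subseteq\Psi$,
\begin{equation}
\Pr(B\subseteq C_m)\le r_m^{|B|}.
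\end{equation}
\end{lemma}
\begin{proof}[Proof sketch]
The next draw completes the cover of $B$ with probability at most $p^{|B\setminus C_m|}$. This expands into a nonnegative combination of the indicators of the events $D\subseteq C_m$, so induction applies. See Appendix~\ref{app:lemmas}.
\end{proof}

Expanding a product in this way is a known device. It is how Panconesi and Srinivasan \cite{ps} and Impagliazzo and Kabanets \cite{ik} derive Chernoff bounds from bounds on joint probabilities. Here we iterate it over the defectives.

\subsection{Main Bound}

\begin{theorem}\label{thm:main}
The following hold for both COMP and DD.

\smallskip\noindent
\textup{(i)} If $d\le q$, then
\begin{equation}\label{eq:finite}
P_e\le N\bigl(1-(1-1/q)^d\bigr)^n.
\end{equation}
\textup{(ii)} Given $\varepsilon>0$, set
\begin{equation}\label{eq:n}
\delta:=\min\{\varepsilon/2,1/3\},\qquad n:=\lceil(1+\delta)\log N\rceil.
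\end{equation}
On any admissible sequence with $q/d\to1/\ln2$ and $d\ge\log N$, we eventually have $k\le n\le q$, and
\begin{equation}\label{eq:conclusion}
T\le\Bigl(\frac1{\ln2}+\varepsilon\Bigr)d\log N,
\qquad P_e\le N^{-\delta+o(1)}.
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Neither decoder can fail unless some item has all its tests covered by other defectives. The two lemmas and a union bound give (i), and substitution gives (ii). See Appendix~\ref{app:main}.
\end{proof}

Since $d=\Omega(\log^2N)$ implies $d\ge\log N$ for large $N$, Theorem~\ref{thm:ts} follows with $c=1/\ln2$.

\textbf{Comparison with existing works.} The proof in \cite{ts} first finds the mean number of distinct roots of $d$ random polynomials. It then applies a concentration inequality for self-bounding functions to independent samples, transfers the bound to sampling without replacement, and invokes the conditional uniformity of the root set from \cite{inan}. Lemmas~\ref{lem:agree} and~\ref{lem:cover} replace all four steps. In \cite{ts}, the assumption $d=\Omega(\log^2N)$ serves to make the concentration tail $o(1/N)$. The bound \eqref{eq:finite} has no such term, and we use $d\ge\log N$ only to ensure that the field has $n$ evaluation points.

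\subsection{Extension to Arbitrary Population Sizes}

For general $N$, let $q$ be the least prime with $q\ge d/\ln2$, and let $k=\lceil\log_qN\rceil$. Write each $j\in\{0,\ldots,N-1\}$ in base $q$ as $j=\sum_{\ell<k}j_\ell q^\ell$, and let the $j$-th item be the polynomial $\sum_{\ell<k}j_\ell x^\ell$. The tests are defined as before.

\begin{theorem}\label{thm:general}
Suppose that $\log N\le d=o(N)$, and choose $\delta$ and $n$ as in \eqref{eq:n}. Then this design satisfies \eqref{eq:conclusion} for large $N$, under both COMP and DD.
\end{theorem}
\begin{proof}[Proof sketch]
Only Lemma~\ref{lem:agree} changes. Counting in blocks of consecutive indices gives \eqref{eq:agree} with $p=(1+o(1))/q$. See Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion}

We have shown by a short induction that, when $d\le q$, the Kautz--Singleton construction obeys the same union bound as a random code. This recovers the constant $1/\ln2$ of \cite{ts} for both decoders, over a wider range of parameters. Two questions are not settled by this argument:
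\begin{itemize}
\item For $d=\Theta(N^\theta)$, does DD reach the smaller constant known for random designs \cite{jas}? This is also asked in \cite{ts}.
\item Which explicit designs attain $1/\ln2$ when $d=o(\log N)$, where a field of size $\Theta(d)$ has too few evaluation points?
\end{itemize}

\appendices

\section{Proofs of Lemmas~\ref{lem:agree} and~\ref{lem:cover} (Agreement and Covering Probabilities)}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Let $s=|D|$. The claim is trivial for $s=0$. For $s\ge k$ the probability is zero, since distinct items agree at fewer than $k$ points. For $1\le s<k$, interpolation shows that exactly $q^{k-s}-1$ items other than $f$ agree with $f$ on $D$. Given the earlier draws, $G_{m+1}$ is uniform over $q^k-1-m$ items, and $1+m\le d\le q^s$. The probability is therefore at most
\[
\frac{q^{k-s}-1}{q^k-q^s}=q^{-s}.\qedhere
\]
\end{proof}

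\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use induction on $m$, for all $B$ at once. The case $m=0$ holds because $C_0=\varnothing$.

For $m<d$, we have $B\subseteq C_{m+1}$ exactly when $G_{m+1}=f$ on $B\setminus C_m$, and this set is determined by $G_1,\ldots,G_m$. Applying \eqref{eq:agree} and expanding a product gives
\begin{align*}
\Pr(B\subseteq C_{m+1})
&\le\mathbb E\,p^{|B\setminus C_m|}\\
&=\mathbb E\prod_{a\in B}\bigl(p+(1-p)\mathbf 1\{a\in C_m\}\bigr)\\
&=\sum_{D\subseteq B}p^{|B\setminus D|}(1-p)^{|D|}\Pr(D\subseteq C_m)\\
&\le\bigl(p+(1-p)r_m\bigr)^{|B|}=r_{m+1}^{|B|}.
\end{align*}
The last inequality uses the induction hypothesis and the binomial theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Main Result for COMP and DD Decoding)}\label{app:main}

\emph{Part (i).} Call an item $f$ \emph{masked} if each of its tests contains a defective other than $f$. Suppose that no item is masked. Then every nondefective lies in a negative test, so the set of survivors is $S$ and COMP is correct. Also, every defective lies in a test with no other defective, hence with no other survivor, so DD is correct.

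Now fix $f$. The set $S\setminus\{f\}$ is distributed as $\{G_1,\ldots,G_d\}$ given $f\notin S$, and as $\{G_1,\ldots,G_{d-1}\}$ given $f\in S$. Since $C_{d-1}\subseteq C_d$, in either case $f$ is masked with probability at most $\Pr(\Psi\subseteq C_d)$. By Lemma~\ref{lem:cover} and a union bound,
\begin{equation}\label{eq:generalp}
P_e\le N\bigl(1-(1-p)^d\bigr)^n
\end{equation}
whenever \eqref{eq:agree} holds for every $f$ with the same $p\in(0,1)$. Lemma~\ref{lem:agree} allows $p=1/q$, which proves \eqref{eq:finite}.

\emph{Part (ii).} We have $k\le\lceil\log N\rceil\le n\le\frac43d+1$. Since $q/d\to1/\ln2>\frac43$ and $d\to\infty$, both $n\le q$ and $d\le q$ hold eventually. With $p=1/q$ we have $(1-p)^d\to e^{-\ln2}=\frac12$, so \eqref{eq:generalp} gives
\[
P_e\le N\,2^{-(1+o(1))n}=N^{-\delta+o(1)}.
\]
Finally,
\[
T=nq=\Bigl(\frac{1+\delta}{\ln2}+o(1)\Bigr)d\log N,
\]
and $\delta/\ln2<\varepsilon$. This proves \eqref{eq:conclusion}.\hfill$\square$

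\section{Proof of Theorem~\ref{thm:general} (Arbitrary Population Sizes)}\label{app:general}

Fix an item $f$ and a set $D\subseteq\Psi$ of size $s\ge1$. Group the indices $j$ into $\lceil N/q^s\rceil$ blocks according to the value of $\lfloor j/q^s\rfloor$. Two items in the same block differ by a nonzero polynomial of degree less than $s$, so they cannot both agree with $f$ on $D$. Hence at most $\lceil N/q^s\rceil-1<N/q^s$ items other than $f$ agree with $f$ on $D$.

Each draw $G_{m+1}$ is uniform over at least $N-d$ items. The probability in \eqref{eq:agree} is therefore at most
\[
\frac{N}{(N-d)q^s}\le p^s,
\qquad\text{where } p:=\frac{N}{(N-d)q}.
\]
The prime number theorem gives $q/d\to1/\ln2$. Together with $d=o(N)$ and $d\to\infty$, this yields $p\to0$ and $pd\to\ln2$. So \eqref{eq:generalp} holds for large $N$, and again $(1-p)^d\to\frac12$. The estimates of $n$, $P_e$ and $T$ in part (ii) of Appendix~\ref{app:main} now apply unchanged.\hfill$\square$

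\end{document}
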